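# Optimal bootstrap rate for spatial statistics, uniformly in the weights, for i.i.d. data with a regular density and eight moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for local spatial association are often calibrated by the bootstrap. Mei, Xu and Chen proved its consistency for the local statistics $G_i$, $I_i$ and $c_i$ at one location with binary weights, and asked for a convergence rate and a theory covering other statistics. We answer both questions for i.i.d. data whose density satisfies a weighted bounded-variation condition. If the eighth moment is finite, the Kolmogorov error is $O(n^{-1/2})$ in expectation, simultaneously for all shift-invariant ratios of quadratic forms with nonnegative denominator. These include the local and global Moran and Geary statistics and the LOSH statistic with squared residuals, with arbitrary weights. The bound also covers $G_i$ when the mean is nonzero. The rate is minimax optimal, and the eighth moment is necessary for the simultaneous bound. For continuous populations with finite variance, we prove strong consistency for the three local statistics uniformly over all locations and all nonnegative weights, again assuming a nonzero mean for $G_i$.

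**MSC:** Primary 62G09; secondary 62G20, 62H11

**Keywords:** Local spatial statistic; Bootstrap; Quadratic form; Kolmogorov distance; Minimax rate

## 1 Introduction

Local statistics are used to find the parts of a map in which neighboring observations are associated. Standard examples are the statistic $G_i$ of Getis and Ord [9], the local Moran and Geary statistics $I_i$ and $c_i$ of Anselin [1], and the local spatial heteroscedasticity (LOSH) statistic [17]. Their null distributions depend on the spatial weights and on the unknown population, and are usually not close to normal when neighborhoods are small.

Resampling is the usual remedy. For permutation tests with binary weights, Kashlak and Yuan [13] gave analytic bounds on the $p$-values. Efron's bootstrap [8] was proposed for local statistics in [22, 23]. Mei, Xu and Chen [14] proved its strong consistency for $G_i$, $I_i$ and $c_i$ when the population is continuous with finite variance. Their theorems concern one location and binary weights, with $o(n)$ neighbors in the case of $G_i$ and $I_i$. They left open the rate of convergence and a common framework that would include LOSH.

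Related results exist for quadratic forms. Jin and Lee [12] established consistency and asymptotic refinements of the bootstrap for the global Moran statistic in a setting where it is asymptotically normal. The invariance principles of [10, 15, 18] allow non-normal limits, but require each observation to have small influence. This requirement fails for $I_i$ and $c_i$ with the usual weights, because the observation at the reference location never becomes negligible.

This paper gives a bound with no condition on influences, eigenvalues or limit laws. Under a regularity condition on the density and a finite eighth moment, the bootstrap has error $O(n^{-1/2})$ simultaneously over all shift-invariant ratios of quadratic forms with nonnegative denominator. Neither the rate nor the moment condition can be improved for this class. Under the population assumptions of [14], we also make their theorems uniform over all locations and nonnegative weights.

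The main tool is a stability inequality for quadratic polynomials (Lemma 5). Its proof borrows three ideas. Extracting a smooth component from a distribution and integrating by parts follows Nourdin and Poly [16] and Bally and Caramellino [2]. The link between smoothness of a quadratic form and its distance from low-rank matrices appears in Herry, Malicet and Poly [11]. Averaging leverage scores over a random subset is familiar from matrix sampling [6]. The additional step here is to offset a change in one observation by a shift of the others that preserves the low-rank part of the polynomial.

Section 2 states the theorems and Sect. 3 proves them. Section 4 applies them to bootstrap $p$-values, and Sect. 5 concludes.

## 2 Main results

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be an i.i.d. sample from $F$, with $X_j$ observed at the $j$th location. Let $F$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Write $\bar X$ for the sample mean, $\bar X_{-i}$ for the mean without $X_i$, and $S^2=n^{-1}\sum_j(X_j-\bar X)^2$. For real weights $w_{ij}$, put
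$$
G_i=\frac{\sum_jw_{ij}(X_j-\bar X)}{\bar X_{-i}},\qquad
I_i=\frac{(X_i-\bar X)\sum_jw_{ij}(X_j-\bar X)}{S^2},\qquad
c_i=\frac{\sum_jw_{ij}(X_i-X_j)^2}{S^2}.
$$
These are the statistics of [14] up to positive constant factors, which do not affect the error defined below. A ratio with zero denominator is set to zero.

Let $\mathcal G_n$ and $\mathcal I_n$ consist of all $G_i$ and all $I_i$, over every location and all real weights. Let $\mathcal C_n$ consist of all $c_i$ with nonnegative weights. Let $\mathcal Q_n$ be the class of statistics
$$
T=\frac{X^\top AX}{X^\top BX},\qquad A\mathbf 1=B\mathbf 1=0,
$$
where $A$ and $B$ are symmetric and $B\ne0$ is positive semidefinite.

The class $\mathcal Q_n$ contains $I_i$, $c_i$ and the global Moran and Geary statistics for arbitrary real weights. Whenever it is defined, the LOSH statistic
$$
\frac{n\sum_jw_{ij}\hat e_j^2}{\sum_jw_{ij}\,\sum_j\hat e_j^2},\qquad \hat e_j=X_j-\frac{\sum_kw_{jk}X_k}{\sum_kw_{jk}},
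$$
also belongs to $\mathcal Q_n$.

Let $F_n$ be the empirical distribution, and let $T^*$ be $T$ computed from $n$ independent draws from $F_n$. With $P^*$ and $E^*$ denoting probability and expectation given the data, the bootstrap error is
$$
K_n(T)=\sup_x|P^*(T^*\le x)-P(T\le x)|.
$$
Outer expectations are understood where needed. Write $\langle x\rangle=1+|x|$. Our rate results use the following condition.

**(V)** $F$ has a density $f$ of bounded variation, and $\int\langle x\rangle^5\,|df|(x)<\infty$.

**Remark 1.** Condition (V) holds for every bounded density with finitely many monotone pieces and a finite fourth moment. Examples are the normal, uniform, exponential and lognormal densities. Since $f(x)$ is at most the variation of $f$ beyond $x$, (V) implies that $\langle x\rangle^5f(x)$ is bounded and $EX_1^4<\infty$. It also implies that $f$ is bounded away from zero on some interval.

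**Theorem 1.** *Assume (V) and $EX_1^8<\infty$. Let $\mathcal T_n=\mathcal Q_n\cup\mathcal G_n$ if $\mu\neq0$, and $\mathcal T_n=\mathcal Q_n$ otherwise. There is a constant $C_F$ such that, for all $n\ge2$,*
$$
E\sup_{T\in\mathcal T_n}K_n(T)\le\frac{C_F}{\sqrt n}.
$$
*Moreover, $\sup_{T\in\mathcal T_n}K_n(T)=O\big(\sqrt{\log\log n/n}\big)$ almost surely.*

**Theorem 2.** *Assume (V).*

*(a) If $EX_1^8=\infty$, then $\sqrt n\sup_{T\in\mathcal Q_n}K_n(T)$ is not bounded in probability.*

*(b) Let $T$ be $I_1$, $c_1$ or, when $\mu\ne0$, $G_1$, with $w_{12}=1$ and all other weights zero. There are $a,c>0$ and $g\in C_c^\infty(\mathbb R)$ such that, for all large $n$, $f+an^{-1/2}g$ is a density and every estimator $\hat H$ based on $X$ satisfies*
$$
\max_{\theta\in\{0,\,a/\sqrt n\}}E_\theta\sup_x|\hat H(x)-P_\theta(T\le x)|\ge\frac c{\sqrt n}.
$$
*Here $P_\theta$ denotes sampling from $f+\theta g$.*

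**Remark 2.** The constant $C_F$ depends only on an interval and a positive lower bound for $f$ on it, and on upper bounds for $EX_1^8$, $1/\sigma$, the integral in (V) and, for $\mathcal G_n$, $1/|\mu|$. It therefore stays bounded along the perturbations in Theorem 2(b). In this sense the bootstrap attains the local minimax rate at every population covered by Theorem 1.

**Theorem 3.** *Let $F$ be continuous with finite variance. Then*
$$
\sup_{T\in\mathcal I_n\cup\mathcal C_n}K_n(T)\to0\quad\text{almost surely}.
$$
*The same holds over $\mathcal G_n$ if $\mu\ne0$, and over $\mathcal Q_n$ if $EX_1^4<\infty$.*

Theorem 3 contains Theorems 1–3 of [14], with no restriction on neighborhood size.

## 3 Proofs of the main results

### 3.1 Preliminaries and lemmas

A *quadratic* is a real polynomial of degree at most two. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $e_j$ for the coordinate vectors. The first lemma collects published results.

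**Lemma 1.**

*(a) ([19]) Let $Z$ have independent coordinates with densities bounded by $L$. For a unit vector $a$, the density of $a\cdot Z$ is at most $CL$. If $B\neq0$ and $\|B\|^2\ge r\|B\|_{\rm op}^2$ for an integer $r\ge1$, then*
$$
\sup_yP(|BZ-y|\le t\|B\|)\le(CLt)^{r/2},\qquad t>0.
$$

*(b) ([21, Theorem 2.14.1], [7]) For a pointwise measurable VC-type class with square-integrable envelope, $\sup_g|\int g\,d(F_n-F)|$ has second moment $O(1/n)$ and is $O(\sqrt{\log\log n/n})$ almost surely.*

*(c) ([5]) For a pointwise measurable, uniformly bounded VC-type class of symmetric kernels of order two, $E\sup_g|U_n(\pi_2g)|=O(1/n)$. Here $U_n(\pi_2g)$ is the $U$-statistic of the second Hoeffding projection of $g$.*

*(d) ([4]) A nonzero quadratic $p$ in Gaussian variables satisfies $P(|p|\le h\|p\|_2)\le C\sqrt h$.*

*The constants in (a) and (d) are absolute. Those in the moment bounds of (b) and (c) depend only on the VC characteristics and on the $L^2$ norm or uniform bound of the envelope.*

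In Lemmas 2–4, $C$ is an absolute constant. In particular, it does not depend on the dimension $m$.

Let $\rho$ be the probability density proportional to $\exp\{-1/(1-z^2)\}$ on $(-1,1)$, and put $s=\rho'/\rho$. Let $Z\in\mathbb R^m$ have i.i.d. coordinates with density $\rho$. Polynomials in the $z_k$ and $(1-z_k^2)^{-1}$ have all moments and produce no boundary terms in integration by parts. We say that such a function $W$ has *size* $\varepsilon$ if
$$
\sum_{k_1,\dots,k_i}\|\partial_{k_1}\cdots\partial_{k_i}W(Z)\|_p^2\le C_{i,p}\,\varepsilon^2\qquad(i\ge0,\ p\ge2),
$$
with absolute constants $C_{i,p}$. We use three rules.

- Sizes multiply under products. If $W$ has size $\varepsilon$ and $u_k$ has size $\varepsilon_k$, then $u\cdot\nabla W$ has size $\varepsilon(\sum_k\varepsilon_k^2)^{1/2}$.
- If $g(z)$ is one of the centered functions $z$, $s(z)$ and $1+zs(z)$, then $\sum_ka_kg(z_k)$ has size $|a|$.
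- For symmetric $B$, the sum $\sum_{k\ne l}B_{kl}s(z_k)z_l$ has size $\|B\|$.

The first rule follows from the Leibniz formula and the Hölder and Cauchy–Schwarz inequalities. The others follow from the martingale inequality $\|\sum d_k\|_p^2\le C_p\sum\|d_k\|_p^2$, used twice for the double sum. A nonzero derivative of that sum involves either one index $k$ or two indices $k,l$. Its $L^p$ norm is then $O(|Be_k|)$ or $O(|B_{kl}|)$, respectively.

A *cutoff* is a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$ for some $\delta>0$. It is an average of indicators of half-lines. No bound below depends on $\chi$.

For symmetric $A$, let $t_k(A)$ be the Hilbert–Schmidt distance from $A$ to the matrices of rank at most $k$. Thus $t_k(A)^2=\sum_{i>k}\lambda_i^2$, where the eigenvalues are ordered by decreasing modulus. Fix $r=80$.

**Lemma 2.** *Let $q(z)=z^\top Az+2b\cdot z+c$ with $t_r(A)\ge1$, and let $W$ have size $\varepsilon$. For every cutoff $\chi$,*
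$$
|E[W(Z)\chi^{(k)}(q(Z))]|\le C\varepsilon,\qquad0\le k\le4.
$$
*For $k=0$ no condition on $A$ is needed.*

*Proof.* The case $k=0$ is immediate. Otherwise put $\lambda=|\lambda_r|>0$, and obtain $N$ by applying $x\mapsto\lambda/\max(\lambda,|x|)$ to $A$. Define
$$
B=NA,\quad y=Az+b,\quad u=Ny,\quad\Gamma=y^\top Ny\ge|u|^2,\quad\tau=\|B\|,\quad\kappa=\tau+|Nb|.
$$
Then $\|B\|_{\rm op}=\lambda$ and $\tau^2=r\lambda^2+t_r(A)^2$, so $\kappa\ge\max(1,\lambda)$.

Lemma 1(a) gives $P(|u|\le x\kappa)\le C(x\kappa/\tau)^{40}$. This is at most $Cx^{40}$ if $|Nb|\le\tau$. If $|Nb|>\tau$ and $x\le1/4$, the event also forces $|BZ|\ge\kappa/4$, which has probability at most $C(\tau/\kappa)^{40}$ by Markov's inequality. The geometric mean of the two bounds is $Cx^{20}$. In both cases, $U=\kappa^2/(2\Gamma)$ satisfies $EU^8\le C$.

Let $\mathcal D=\kappa^{-1}u\cdot\nabla$. This operator preserves sizes, and
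$$
\mathcal Dq=\kappa/U,\qquad\mathcal D^i\Gamma=(2/\kappa)^iy^\top NB^iy.
$$
Hence $|\mathcal D^i\Gamma|\le2^i\Gamma$ and $|\mathcal D^iU|\le C_iU$. The adjoint of $\mathcal D$ under the law of $Z$ is $-(\mathcal D+\delta_0)$, where
$$
\kappa\delta_0=\sum_kB_{kk}\{1+z_ks(z_k)\}+\sum_{k\ne l}B_{kl}s(z_k)z_l+\sum_k(Nb)_ks(z_k).
$$
Thus $\delta_0$ has size $1$. With $\mathcal LV=(\mathcal D+\delta_0)(UV)$, repeated integration by parts gives
$$
E[W\chi^{(k)}(q)]=(-\kappa)^{-k}E[\chi(q)\mathcal L^kW].
$$
Each term of $\mathcal L^kW$ is a product of $k$ factors of the form $\mathcal D^iU$ and a function of size $\varepsilon$. The Cauchy–Schwarz inequality gives $E|\mathcal L^kW|\le C\varepsilon$.

To justify each integration near $\{\Gamma=0\}$, insert $\zeta(\Gamma/h)$, where $\zeta$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Its $\mathcal D$-derivative is bounded uniformly in $h$ and tends to zero almost surely as $h\downarrow0$. Dominated convergence applies. □

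**Lemma 3.** *Let $Q(z,\theta)$ be a quadratic in $(z,\theta)$ whose quadratic part in $z$ has matrix $A$. Suppose that*
$$
\partial_{\theta_a}Q=-v_a\cdot\nabla_zQ+w_a\cdot z+\gamma_a(\theta),\qquad|v_a|,|w_a|\le\varepsilon_a,
$$
*where $v_a,w_a$ are constant vectors and $\gamma_a$ is affine. Assume that $t_r(A)\ge1$, or that all $w_a$ and $\gamma_a$ vanish. Put $h(\theta)=E\chi(Q(Z,\theta))$. For $1\le k\le4$,*
$$
|\partial_{a_1}\cdots\partial_{a_k}h(\theta)|\le C\sum\ \prod_{\{i\}}\big(\varepsilon_{a_i}+|\gamma_{a_i}(\theta)|\big)\prod_{\{i,j\}}\big(|\partial_{a_i}\gamma_{a_j}|+|\partial_{a_j}\gamma_{a_i}|\big),
$$
*where the sum runs over partitions of $\{1,\dots,k\}$ into singletons and pairs.*

*Proof.* Integration by parts in the direction $v_a$ gives
$$
\begin{aligned}
\partial_{\theta_a}E[W\chi^{(i)}(Q)]={}&E\Big[\Big(\partial_{\theta_a}W+v_a\cdot\nabla W+W\sum_l(v_a)_ls(Z_l)\Big)\chi^{(i)}(Q)\Big]\\
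&+E\big[(w_a\cdot Z+\gamma_a)W\chi^{(i+1)}(Q)\big].
\end{aligned}
$$
Start with $W=1$ and iterate. Each step multiplies the size by $\varepsilon_a$, introduces a factor $\gamma_a$, or differentiates an earlier factor $\gamma_b$. Such a factor can be differentiated only once. Apply Lemma 2 to each resulting term. If all $w_a$ and $\gamma_a$ vanish, only $\chi$ itself occurs. □

Now let $F_0$ and $F_1$ be distributions with finite eighth moments and the same mean and variance. Put $\nu=F_1-F_0$ and
$$
\Delta=\max_{0\le k\le4}\sup_I\Big|\int_Iy^k\,d\nu\Big|,\qquad
\beta=\sup_p|(\nu\otimes\nu)\{p\le0\}|,\qquad
M=\int\langle y\rangle^8\,d(F_0+F_1).
$$
Here $I$ runs over intervals and $p$ over quadratics on $\mathbb R^2$. Define
$$
\Lambda=\beta+\Delta^{13/12}M^{1/4}+\Delta^{3/2}M^{1/2}.
$$

A sublevel set of a univariate quadratic $p$ is an interval or the complement of one. Therefore
$$
\Big|\int\chi(p(y))\,d\nu(y)\Big|\le\Delta.\tag{1}
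$$
Writing the monotone function $|y|^{k-4}$ as a mixture of indicators shows that
$$
\Big|\int_Iy^k\,d\nu\Big|\le L^{k-4}\Delta\qquad\text{for intervals }I\subset\{|y|\ge L\},\ 0\le k\le4.\tag{2}
$$
Hence $\bar\nu(y)=\nu(-\infty,y]$ satisfies $|\bar\nu(y)|\le C\min(\Delta\langle y\rangle^{-4},M\langle y\rangle^{-8})$. For $m_k=\int\langle y\rangle^k|\bar\nu(y)|\,dy$, this gives
$$
m_1\le C\Delta,\qquad m_5\le C(\Delta M)^{1/2},\qquad m_3\le(m_1m_5)^{1/2}\le C\Delta^{3/4}M^{1/4}.\tag{3}
$$

Finally, let $g\in C^2(\mathbb R^2)$ satisfy $|\nabla^2g(\theta)|=O(\langle\theta_1\rangle^2)$. Since $\nu$ annihilates $1$, $y$ and $y^2$, we may subtract the affine Taylor polynomial of $g$ and integrate by parts. The result is
$$
\int g(y,y^2)\,d\nu=-\int\bar\nu(y)\int_0^1\nabla^2g(ty,ty^2)\big[(y,y^2),(1,2y)\big]\,dt\,dy.\tag{4}
$$

**Lemma 4.** *Let $q$ be any quadratic on $\mathbb R^m$. For $J\subset\{1,\dots,m\}$, let $\Phi_J$ be the integral of $\chi(q)$ with respect to $\nu$ in the coordinates in $J$ and $\rho$ in the others. Then*
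$$
\sum_j|\Phi_{\{j\}}|\le C\Delta,\qquad\sum_{j\ne l}|\Phi_{\{j,l\}}|\le C\Lambda.
$$

*Proof.* Write $q(x)=x^\top Ax+2b\cdot x+c$. After rescaling $q$ and $\chi$, assume $t_{r+4}(A)\in\{0,1\}$. Let $\Pi$ be the orthogonal projection onto the span of $b$ and the first $\min(m,r+4)$ eigenvectors of $A$. Put
$$
R=A(I-\Pi),\qquad\varepsilon_j^2=\Pi_{jj}+|Re_j|^2.
$$
Then $\|R\|\le t_{r+4}(A)$ and $\sum_j\varepsilon_j^2\le r+6$. Call $j$ *heavy* if $\varepsilon_j>1/2$, and *light* otherwise. There are at most $4(r+6)$ heavy indices.

If $A'$ is obtained by deleting at most two indices from $A$, then $t_r(A')\ge t_{r+4}(A)$. Indeed, restoring the deleted rows and columns adds at most four to the rank of an approximating matrix. If $t_{r+4}(A)=0$, then $R=0$ and all the $w_a$ and $\gamma_a$ below vanish. Thus Lemma 3 is available in each step. Throughout, $z$ and $Z$ are extended by zero in the coordinates in $J$.

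*Step 1: one index.* By (1), the heavy indices contribute at most $C\Delta$. For light $j$, write $\varepsilon=\varepsilon_j$ and set
$$
d=\frac{(I-\Pi)e_j}{1-\Pi_{jj}},\qquad v=d-e_j,\qquad\alpha=(Ad)_j.
$$
The $j$th coordinate of $v$ is zero, $d\cdot b=0$, and $|v|,|Ad|\le2\varepsilon$. The quadratic
$$
Q(z,\theta)=q(z+\theta_1e_j)+\alpha(\theta_2-\theta_1^2)
$$
satisfies
$$
\partial_{\theta_1}Q=-v\cdot\nabla_zQ+2(Ad)\cdot z,\qquad\partial_{\theta_2}Q=\alpha.\tag{5}
$$
By Lemma 3, the derivatives of $h(\theta)=E\chi(Q(Z,\theta))$ of order $k\le3$ are at most $C\varepsilon^k$. Also $\Phi_{\{j\}}=\int H\,d\nu$, where $H(y)=h(y,y^2)$. If $\varepsilon=0$, this integral vanishes.

Otherwise let $L=\varepsilon^{-1/2}$. Let $p_1(y)$ and $p_2(y)$ be the affine part and the second-order term of the Taylor expansion of $h$ at zero, evaluated at $(y,y^2)$. Put $p_3=H-p_1-p_2$. Since $\int p_1\,d\nu=0$,
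$$
\Phi_{\{j\}}=\int_{|y|\le L}(p_2+p_3)\,d\nu+\int_{|y|>L}(H-p_1)\,d\nu.
$$
Each of the four terms is at most $C\varepsilon^2\Delta$ in modulus:

- The polynomial $p_2$ has degree at most four and coefficients $O(\varepsilon^2)$.
- We have $|p_3|\le C\varepsilon^3\langle y\rangle^6$ and $|p_3'|\le C\varepsilon^3\langle y\rangle^5$. Integration by parts bounds its term by $C\varepsilon^3L^2\Delta$.
- The function $H$ is an average of indicators of unions of two intervals. By (2), its term is at most $CL^{-4}\Delta$.
- By (2), the term with $p_1$ is at most $C(L^{-4}+\varepsilon L^{-3}+\varepsilon L^{-2})\Delta$.

Summing over $j$ proves the first assertion.

*Step 2: two light indices $j,l$.* The corresponding $2\times2$ block of $I-\Pi$ has determinant at least $1/2$, and $|\Pi_{jl}|\le\varepsilon_j\varepsilon_l$. We can therefore choose
$$
d^j=(I-\Pi)(a_1e_j+a_2e_l),\qquad|a_1|\le2,\quad|a_2|\le2\varepsilon_j\varepsilon_l,
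$$
with $j$th coordinate $1$ and $l$th coordinate $0$. Put $\eta_{jl}=\varepsilon_j\varepsilon_l+|R_{jl}|+|R_{lj}|$. Then $\sum_{j,l}\eta_{jl}^2\le C$, and
$$
d^j\cdot b=0,\qquad|d^j-e_j|,\ |Ad^j|\le3\varepsilon_j,\qquad|(Ad^j)_l|\le2\eta_{jl}.
$$
Define $d^l$ symmetrically, and let
$$
Q(z,\theta)=q(z+\theta_1e_j+\theta_3e_l)+(Ad^j)_j(\theta_2-\theta_1^2)+(Ad^l)_l(\theta_4-\theta_3^2).
$$
The computation in (5) now puts $Q$ in the form of Lemma 3, with
$$
\gamma_1=2(Ad^j)_l\theta_3,\quad\gamma_2=(Ad^j)_j,\quad\gamma_3=2(Ad^l)_j\theta_1,\quad\gamma_4=(Ad^l)_l.
$$
Consider a fourth derivative of $h=E\chi(Q)$ with two indices in $\{1,2\}$ and two in $\{3,4\}$. If the indices $1$ and $3$ occur $n_1$ and $n_3$ times, Lemma 3 bounds it by $C\eta_{jl}^2\langle\theta_3\rangle^{n_1}\langle\theta_1\rangle^{n_3}$.

Apply (4) in each variable to $\Phi_{\{j,l\}}=\iint h(x,x^2,y,y^2)\,d\nu(x)\,d\nu(y)$. Apart from the factor $\bar\nu(x)\bar\nu(y)$, every term of the integrand is bounded by
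$$
C\eta_{jl}^2\langle x\rangle^{3-n_1+n_3}\langle y\rangle^{3-n_3+n_1}\le C\eta_{jl}^2\big(\langle x\rangle^5\langle y\rangle+\langle x\rangle\langle y\rangle^5\big).
$$
By (3), all light pairs together contribute at most $Cm_1m_5\le C\Lambda$.

*Step 3: pairs containing a heavy index $j$.* Enlarge the range of $\Pi$ by $e_j$ and $Ae_j$, and define $\varepsilon_l'$ from the new projection $\Pi'$ as before. Then $\sum_l(\varepsilon_l')^2\le r+8$. Each of the boundedly many $l\neq j$ with $\varepsilon_l'>1/2$ contributes at most $\beta$.

For the remaining $l$, put $d=(I-\Pi')e_l/(1-\Pi'_{ll})$. Both $d$ and $Ad$ have zero $j$th coordinate. Fix the $j$th variable at $x$, and carry out the construction of Step 1 in the $l$th variable. Then (5) holds with coefficients independent of $x$. The resulting functions $h_x$ have third derivatives at most $C(\varepsilon_l')^3$.

The function $g(\theta)=\int h_x(\theta)\,d\nu(x)$ obeys the same derivative bound, and $|g|\le\Delta$ by (1). Landau's inequality $\|g''\|_\infty\le C\|g\|_\infty^{1/3}\|g'''\|_\infty^{2/3}$, applied along lines, gives $|\nabla^2g|\le C\Delta^{1/3}(\varepsilon_l')^2$. By (4),
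$$
|\Phi_{\{j,l\}}|\le C\Delta^{1/3}m_3(\varepsilon_l')^2.
$$
Sum over $l$ and over the heavy $j$, and use (3). □

**Lemma 5.** *Suppose in addition that $F_1(dx)\ge\omega\rho(x)\,dx$ for some $\omega\in(0,1/2]$. For $n\ge2$,*
$$
\sup_q\big|F_0^{\otimes n}\{q\le0\}-F_1^{\otimes n}\{q\le0\}\big|\le C\omega^{-2}(\Delta+\Lambda\log n),
$$
*where the supremum is over all quadratics on $\mathbb R^n$.*

*Proof.* For $p\in[0,1]$, let $F_p=F_0+p\nu$ and $\phi(p)=\int\chi(q)\,dF_p^{\otimes n}$. With $t=\omega p$, we have $F_p=t\rho+(1-t)R_p$ for a probability measure $R_p$.

Differentiate the product measure, and expand each remaining factor as this mixture. This gives
$$
\phi'(p)=\frac1t\sum_{J\subset\{1,\dots,n\}}t^{|J|}(1-t)^{n-|J|}\sum_{j\in J}\int\chi(q)\,\nu(dx_j)\prod_{k\in J\setminus\{j\}}\rho(x_k)\,dx_k\prod_{k\notin J}R_p(dx_k).
$$
For fixed values outside $J$, the function $q$ is a quadratic in the coordinates in $J$. Lemma 4 therefore gives $|\phi'(p)|\le C\Delta/t$. The same expansion over ordered pairs gives $|\phi''(p)|\le C\Lambda/t^2$. By the definition of $\beta$, we also have $|\phi''(p)|\le n^2\beta$. Hence
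$$
|\phi(1)-\phi(0)|=\Big|\phi'(1)-\int_0^1p\,\phi''(p)\,dp\Big|\le C\omega^{-2}\Big(\Delta+\Lambda\int_0^1p\min(n^2,p^{-2})\,dp\Big).
$$
The last integral equals $\frac12+\log n$. Let $\chi$ tend pointwise to the indicator of $(-\infty,0]$. □

The last lemma is used only for Theorem 3. Let $\xi_1,\xi_2,\dots$ be i.i.d. and continuous, with mean zero and variance one. Write a quadratic as
$$
q(\xi)=c+\sum_j\{b_j\xi_j+a_j(\xi_j^2-1)\}+\sum_{j<l}a_{jl}\xi_j\xi_l,\qquad a_{lj}=a_{jl}.
$$
Call it *normalized* if $\sum_j(a_j^2+b_j^2)+\sum_{j<l}a_{jl}^2=1$. The constant $c$ is unrestricted.

**Lemma 6.** *As $h\downarrow0$, $P(|q(\xi)|\le h)\to0$ uniformly over normalized $q$, in any number of variables, in each of these classes: (i) affine $q$; (ii) $q=\xi_i(b\cdot\xi)+c$; (iii) all $q$, provided $E\xi_1^4<\infty$.*

*Proof.* First,
$$
\sup_{a^2+b^2\ge1,\ c\in\mathbb R}P(|a\xi_1^2+b\xi_1+c|\le h)\to0.\tag{6}
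$$
Indeed, we may take $a^2+b^2=1$. Along a subsequence, either $|c|\to\infty$ or the coefficients converge, and the limiting variable has no atoms.

Consider any sequence of normalized quadratics, with $h\to0$. Put $\iota_j=a_j^2+b_j^2+\sum_{l\ne j}a_{jl}^2$, so that $\sum_j\iota_j\le2$. Along a subsequence, $\max_j\iota_j$ either tends to zero or is bounded away from zero. For affine $q$, the Lindeberg central limit theorem handles the first case and (6) the second. This proves (i).

In general, the part of $q$ that involves $\xi_j$ is
$$
V_j=\ell_j\xi_j+a_j(\xi_j^2-1),\qquad\ell_j=b_j+\sum_{l\neq j}a_{jl}\xi_l.
$$
Suppose that some $\iota_j$ is bounded away from zero. Then $a_j^2+\ell_j^2$ is bounded away from zero in probability. This follows from (i) along subsequences where $\sum_la_{jl}^2$ is bounded away from zero, and from Chebyshev's inequality where it tends to zero. Condition on the other variables and use (6). This also proves (ii), where $\iota_i=1$.

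Finally, suppose that $\max_j\iota_j\to0$ and $E\xi_1^4<\infty$. As in [15, 18], replace the pairs $(\xi_j,\xi_j^2-1)$ one at a time by centered Gaussian pairs with the same covariance. Throughout the replacement, $\|\ell_j\|_4=O(\sqrt{\iota_j})$, so the variables $V_j^2/\iota_j$ with $\iota_j>0$ are uniformly integrable. For a test function with three bounded derivatives, the Taylor remainders at step $j$ are therefore $O(E\min(V_j^2,|V_j|^3))=o(\iota_j)$, uniformly in $j$. The total error tends to zero. The resulting Gaussian quadratic has variance bounded away from zero, because the covariance matrix of $(\xi_1,\xi_1^2)$ is nonsingular. Lemma 1(d) finishes the proof. □

### 3.2 Proofs of the theorems

Constants may now depend on $F$. Let $\xi_1,\xi_2,\dots$ be independent copies of $(X_1-\mu)/\sigma$, independent of the data. Given the data, let $\tilde F$ be the law of $\bar X+S\xi_1$. It has the same mean and variance as $F_n$. Define
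$$
D_n=\sup_q\big|F_n^{\otimes n}\{q\le0\}-\tilde F^{\otimes n}\{q\le0\}\big|.
$$
Every $T\in\mathcal Q_n$ is invariant under changes of location and scale, so it has the same law under $\tilde F$ as under $F$. Its denominator vanishes with probability zero under $\tilde F$, and hence with probability at most $D_n$ under $F_n$. Where the denominator is positive, $T\le x$ is the quadratic inequality with matrix $A-xB$. Thus
$$
\sup_{T\in\mathcal Q_n}K_n(T)\le2D_n.\tag{7}
$$

*Proof of Theorem 1.* The quantity $D_n$ is unchanged by an affine change of units. To bound it, we may assume that $f$ is bounded away from zero on $[-2,2]$.

Put $\epsilon_n=|\bar X-\mu|+|S-\sigma|$ and $\mathcal E=\{\epsilon_n\le c_0\}$, with $c_0>0$ small. Then $E\epsilon_n^2\le C/n$ and $P(\mathcal E^c)\le C/n$. On $\mathcal E$ we have $\tilde F\ge\omega\rho$ for a fixed $\omega>0$, and
$$
\int\langle x\rangle^4\,d|\tilde F-F|\le C\epsilon_n.\tag{8}
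$$
To verify (8), note that $\tilde F$ has density $(\sigma/S)f(x')$, where $x'=\mu+\sigma(x-\bar X)/S$. The difference $|f(x')-f(x)|$ is at most the $|df|$-measure of the segment between $x$ and $x'$. A point $t$ lies in this segment only if $|x-t|\le C\epsilon_n\langle t\rangle$ and $\langle x\rangle\le2\langle t\rangle$. Fubini's theorem and (V) give (8).

Apply Lemma 5 with $F_n$ and $\tilde F$ in the roles of $F_0$ and $F_1$. Let $\Delta_n$ and $\beta_n$ be defined like $\Delta$ and $\beta$, but with $F-F_n$ in place of $\nu$. Use the identity
$$
\nu^{\otimes2}-(F-F_n)^{\otimes2}=(\tilde F-F)\otimes\nu+(F-F_n)\otimes(\tilde F-F).
$$
Together with (8) and the argument for (1), it shows that on $\mathcal E$,
$$
\Delta\le\Delta_n+C\epsilon_n,\qquad\beta\le\beta_n+C\epsilon_n(\Delta+\Delta_n),\qquad M\le C+\frac1n\sum_j\langle X_j\rangle^8.\tag{9}
$$

The functions $y^k1_I(y)$, $k\le4$, form a VC-type class with envelope $\langle y\rangle^4$. Hence $E\Delta_n^2\le C/n$. The symmetrized indicators $g$ of the planar sets $\{p\le0\}$ form a bounded VC-type class. Both classes are pointwise measurable, by approximation with rational parameters. Separating the diagonal terms gives
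$$
\beta_n\le\sup_g|U_n(\pi_2g)|+2/n,
$$
so $E\beta_n\le C/n$.

With all expectations restricted to $\mathcal E$, (9) yields $E\Delta^2\le C/n$, $E\beta\le C/n$ and $EM\le C$. Hölder's inequality then gives
$$
E[\Delta^{13/12}M^{1/4}]\le Cn^{-13/24}
$$
and, since $\min(1,x)\le x^{4/5}$,
$$
E\min(1,\Delta^{3/2}M^{1/2}\log n)\le(\log n)^{4/5}E[\Delta^{6/5}M^{2/5}]\le Cn^{-3/5}\log n.
$$
Both exponents exceed $1/2$. As $D_n\le1$, Lemma 5 gives $ED_n\le Cn^{-1/2}$.

For the almost sure bound, note that $\sup_g|U_n(\pi_2g)|$ is a reverse submartingale. Doob's inequality gives
$$
P\Big(\sup_{k\ge n}\sup_g|U_k(\pi_2g)|>n^{-3/4}\Big)\le Cn^{-1/4}.
$$
The Borel–Cantelli lemma along powers of two yields $\beta_n=O(n^{-3/4})$ almost surely. Almost surely, we also have $\Delta_n+\epsilon_n=O(\sqrt{\log\log n/n})$ and $M=O(1)$. Hence $\Lambda\log n=o(n^{-1/2})$ and $D_n=O(\sqrt{\log\log n/n})$. By (7), both assertions hold for $\mathcal Q_n$.

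It remains to treat $\mathcal G_n$, in the original units. Changing the sign of the data leaves $G_i$ unchanged, so assume $\mu>0$. Decrease $c_0$ so that $\bar X\ge\mu/2$ on $\mathcal E$. On this event, under each of $F$, $\tilde F$ and $F_n$, the denominator of $G_i$ is nonpositive with probability at most $C/n$. When it is positive, $G_i\le x$ is a linear inequality. The laws of $G_i$ under $F_n$ and $\tilde F$ are therefore within $D_n+C/n$ of each other.

Under $F$ and $\tilde F$, that linear inequality reads, respectively,
$$
\ell(\xi)\le x\mu/\sigma\quad\text{and}\quad\ell(\xi)\le x\bar X/S,\qquad\text{where }\ell(\xi)=\sum_jw_{ij}(\xi_j-\bar\xi)-x\bar\xi_{-i}.\tag{10}
$$
The coefficients of $\ell$ sum to $-x$. So if $\ell=0$, then $x=0$ and the two events agree.

Otherwise we claim that the density of $\ell(\xi)$ satisfies $|t|f_\ell(t)\le C$. By scaling, assume that $\ell$ has a unit coefficient vector. For a split $\ell(\xi)=Y_1+Y_2$ into independent sums,
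$$
|t|f_\ell(t)\le E\big[|t-Y_2|f_{Y_1}(t-Y_2)\big]+\|f_{Y_1}\|_\infty E|Y_2|.
$$
If one squared coefficient exceeds $1/2$, let $Y_1$ be that term and use Remark 1. Otherwise, choose the split so that both variances are at least $1/4$. The first expectation is then at most $\|f_{Y_2}\|_\infty E|Y_1|$, and Lemma 1(a) proves the claim.

The probabilities in (10) consequently differ by at most $C|\log(\bar X\sigma/(S\mu))|\le C\epsilon_n$. On $\mathcal E$, we obtain $\sup_{T\in\mathcal G_n}K_n(T)\le D_n+C\epsilon_n+C/n$, which completes the proof. □

*Proof of Theorem 2.* Let $\psi(x)=e^{-x^2/2}$. Its expectations under two laws differ by at most twice their Kolmogorov distance.

(a) Assume $\mu=0$ and $\sigma=1$. For fixed $k$ and $n\ge2k$, let $a_1,\dots,a_k$ equal $(2k)^{-1/2}$ and let $a_{k+1},\dots,a_{2k}$ equal $-(2k)^{-1/2}$. Set
$$
L=\sum_ja_j(X_j^2-1),\qquad T_k=\frac{\sum_ja_j(X_j-\bar X)^2}{S^2}=\frac{L-2\bar X\sum_ja_jX_j}{S^2}\in\mathcal Q_n.
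$$
The variables $L$ and $\sum_ja_jX_j$ have bounded second moments, while $E\bar X^2+E(S^2-1)^2\le C/n$. The same holds for their bootstrap versions under the joint law of data and resample. Splitting on whether the sample variance exceeds $1/2$, the Cauchy–Schwarz inequality gives
$$
E|\psi(T_k)-\psi(L)|+EE^*|\psi(T_k^*)-\psi(L^*)|\le Cn^{-1/2},\tag{11}
$$
with $C$ independent of $k$.

The quantity $E^*\psi(L^*)$ is a $V$-statistic with a bounded kernel of order $2k$. Its central limit theorem gives
$$
\sqrt n\{E^*\psi(L^*)-E\psi(L)\}\rightsquigarrow N(0,\operatorname{Var}g_k(X_1)),\qquad g_k(x)=\sum_{j\le2k}E[\psi(L)\mid X_j=x].
$$
Suppose that $\sqrt n\sup_{T\in\mathcal Q_n}K_n(T)$ is bounded in probability. Then (11) forces $\sup_k\operatorname{Var}g_k(X_1)<\infty$.

Let $L'$ be $L$ without its first term. Since $\psi$ is even,
$$
g_k(x)=2k\,E\psi\big(L'+(x^2-1)/\sqrt{2k}\big).
$$
By symmetry $E\psi'(L)=0$, so Taylor's formula gives $E\psi'(L')=O(1/k)$. Also $L'\rightsquigarrow N(0,v)$ as $k\to\infty$, where $v=\operatorname{Var}X_1^2$. A second Taylor expansion gives, for each $x$,
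$$
g_k(x)-g_k(1)\to-\tfrac12(1+v)^{-3/2}(x^2-1)^2.
$$
Fatou's lemma, applied to $\{g_k(X_1)-g_k(X_2)\}^2$, shows that $(X_1^2-1)^2$ has finite variance. Hence $EX_1^8<\infty$.

(b) For $T=G_1$, $I_1$ and $c_1$, respectively, let $T_\infty$ be
$$
\frac{X_2-\mu}{\mu},\qquad\frac{(X_1-\mu)(X_2-\mu)}{\sigma^2},\qquad\frac{(X_1-X_2)^2}{\sigma^2}.
$$
The function $\varphi(x)=E[\psi(T_\infty)\mid X_2=x]$ is positive, tends to zero as $|x|\to\infty$, and is real analytic on each side of $\mu$. It therefore agrees with no quadratic on any interval.

Choose a bounded open interval $J$ on which $f$ is bounded away from zero. There is $g\in C_c^\infty(J)$ orthogonal to $1$, $x$ and $x^2$, with $\int\varphi g=1$. For small $|\theta|$, the function $f+\theta g$ is a density with mean $\mu$ and variance $\sigma^2$.

The difference $E_\theta\psi(T_\infty)-E_0\psi(T_\infty)$ equals $\theta$ for $G_1$, and $2\theta+O(\theta^2)$ for the other two statistics. As in (11), $E_\theta|\psi(T)-\psi(T_\infty)|\le C_0n^{-1/2}$, uniformly for small $|\theta|$. Take $a=2C_0+2$ and $\theta=a/\sqrt n$. For large $n$, the laws of $T$ under $P_0$ and $P_\theta$ are at Kolmogorov distance at least $n^{-1/2}$.

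The Kullback–Leibler divergence of $P_\theta$ from $P_0$ is at most $n\theta^2\int g^2/f=:C_1$, which does not depend on $n$. Thus $\int\min(dP_0,dP_\theta)\ge e^{-C_1}/2$; see [20, Chap. 2]. By the triangle inequality, the two risks of any estimator sum to at least $n^{-1/2}e^{-C_1}/2$. □

*Proof of Theorem 3.* We use a Mallows coupling, as in [3, 14]. For almost every data sequence, the law of $(X_1^*-\bar X)/S$ converges weakly to that of $\xi_1$. Its second moment converges too, and so does its fourth when $EX_1^4<\infty$. Fix such a sequence, along which also $\bar X\to\mu$ and $S\to\sigma$.

By quantile coupling, for each $n$ there are i.i.d. pairs $(\xi_j,\eta_j)$ such that $\eta_j$ has this standardized bootstrap law and $E(\xi_1-\eta_1)^2\to0$. With a finite fourth moment, also $E(\xi_1^2-\eta_1^2)^2\to0$. The sample means of both arrays tend to $0$ in probability, and their sample variances tend to $1$.

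We shall use the elementary bound
$$
\sup_x|P(V'\le x)-P(V\le x)|\le P(|V'-V|>h)+\sup_xP(|V-x|\le h).\tag{12}
$$
It suffices to consider arbitrary sequences of locations, weights and thresholds.

For $I_i$, let $b$ be the weight vector minus its average. If $b=0$, the statistic vanishes identically. Otherwise rescale so that $|b|=1$. Both $I_i(\xi)$ and $I_i(\eta)$ differ from $\xi_i(b\cdot\xi)$ by $o_P(1)$. Apply (12) and Lemma 6(ii).

For $c_i$, the weight $w_{ii}$ is irrelevant. Apart from the trivial case, assume $\sum_{j\ne i}w_{ij}=1$. The numerators of $c_i(\xi)$ and $c_i(\eta)$ have mean $2$, and their difference tends to zero in $L^1$. Both statistics therefore differ by $o_P(1)$ from $\sum_{j\ne i}w_{ij}(\xi_i-\xi_j)^2$. This is a monic quadratic in $\xi_i$, so (6) and (12) apply.

For $G_i$, assume $\mu>0$ and use $\ell$ from (10). Up to events of probability $O(1/n)$, the two events to compare are
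$$
\{\ell(\xi)\le x\mu/\sigma\}\qquad\text{and}\qquad\Big\{\frac{S\mu}{\bar X\sigma}\,\ell(\eta)\le x\mu/\sigma\Big\}.
$$
They agree if $\ell=0$. Otherwise divide by the norm of the coefficient vector of $\ell$. The left-hand sides then differ by $o_P(1)$, and Lemma 6(i) and (12) apply.

Finally, let $EX_1^4<\infty$. For every normalized quadratic, orthogonality gives
$$
E\{q(\xi)-q(\eta)\}^2\le C\{E(\xi_1-\eta_1)^2+E(\xi_1^2-\eta_1^2)^2\}\to0.
$$
Lemma 6(iii) and (12) imply $D_n\to0$, and (7) completes the proof. □

## 4 Application to tests of spatial association

Consider $J$ prespecified statistics $T_1,\dots,T_J\in\mathcal T_n$, such as Moran, Geary and LOSH statistics at every location and several bandwidths. Let $t_j$ be the observed value of $T_j$. Let $p_j$ be the function $t\mapsto P(T_j\ge t)$ evaluated at $t_j$, which is the $p$-value one would report if $F$ were known.

In practice, one draws $N$ bootstrap samples and computes
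$$
\hat p_j=\frac1N\sum_{b=1}^N1\{T_{j,b}^*\ge t_j\}.
$$
The same resamples may serve for all $j$. Given the data, the mean of $\hat p_j$ is within $K_n(T_j)$ of $p_j$. Under the assumptions of Theorem 1, Hoeffding's inequality and a union bound therefore give
$$
E\max_{j\le J}|\hat p_j-p_j|\le\frac{C_F}{\sqrt n}+C\sqrt{\frac{\log(2J)}N}.
$$
The number of tests enters only through the simulation error, and the weights do not enter at all. Taking $N\ge n\log(2J)$ estimates the whole map of $p$-values to order $n^{-1/2}$.

## 5 Final remarks

Under (V), the bootstrap approximates the null distributions of all statistics in $\mathcal Q_n$ at the simultaneous rate $n^{-1/2}$ if and only if the eighth moment is finite. No estimator improves this rate in the local minimax sense, even for a location with a single neighbor.

The necessity of eight moments concerns the whole class; a particular statistic may need fewer. Our bounds are also additive, so they do not by themselves justify multiple-testing thresholds of order $1/n$. Relative-error bounds in that range, and LOSH statistics with exponents other than two, are not treated here.
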